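\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\I}{\mathcal I}
\newcommand{\bG}{\mathbf G}
\newcommand{\bB}{\mathbf B}
\newcommand{\eq}{\xi_{\mathrm{eq}}}
\newcommand{\tp}{\widetilde\varphi}
\newcommand{\tg}{\widetilde g}
\newcommand{\tk}{\widetilde\kappa}
\newcommand{\tG}{\widetilde G}
\newcommand{\tB}{\widetilde B}

\title{The cost of an unknown trend in the optimal prediction of complex Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complex Ornstein-Uhlenbeck (OU) processes describe damped random rotations, such as the Chandler wobble of the Earth's axis. We ask how small the integrated mean square prediction error (IMSPE) can be made with $n$ sampling locations in $[0,1]$, endpoints included. The damping is fixed, the covariance parameters are known, and the trend coefficients are unknown. The cost of the trend is the excess of the minimal IMSPE over its known-trend value, measured in observations. For a constant trend we find its asymptotic form as $n\to\infty$, uniformly in the frequency. At the first resonance the optimal designs shorten about $16\sqrt n$ gaps by about $18\%$, and at frequencies $\alpha n^2$ with $\alpha$ above an explicit threshold they contain one pair of twin points. For a trend made of the first $p=o(n)$ harmonics, the worst frequency costs $(c_*+o(1))\sqrt{pn}$ observations, where $c_*\approx1.054$ is explicit. Finally, no trend of dimension $p\le n-2$ costs more than $3\sqrt{pn}\,(1-\sqrt{p/n})^{-2}$, and for large $n$ this is sharp up to a factor depending only on the damping.
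\end{abstract}

\section{Introduction}\label{sec1}

Damped rotations driven by noise appear in many parts of physics and geophysics, and the complex Ornstein-Uhlenbeck (OU) process is their simplest model. The best known example is Kolmogorov's description of polar motion \citep{aks},
\begin{equation}\label{chandler}
Z(t)=m\e^{2\pi\ii t}+Y(t),
\end{equation}
where an annual term of unknown amplitude is added to a complex OU process $Y$. We study where such a process should be observed in order to minimize the integrated mean square prediction error (IMSPE).

For a real OU process with an unknown constant mean, observed at both ends of the interval, the equidistant design is optimal \citep{baz}. This was extended to some cokriging models by \citet{dmk}. For a known mean, \citet{ds} give explicit designs with free endpoints. For the complex process, \citet{bszs} computed the Fisher information. \citet{sb} then derived the IMSPE for a constant trend and reported, from computations with at most five points, that the equidistant design can be improved. They did not determine how far it can be improved, or what the optimal designs look like.

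We answer both questions for large $n$. The benchmark is the optimal IMSPE for a known trend, and we measure the excess over it in observations. For a real OU process with a constant mean this cost tends to zero. In the complex case we obtain one asymptotic formula for it, valid uniformly in the frequency. When the mean gap equals one period, the equidistant design can be improved by a factor of order $n$, but every design loses at least $(c_*+o(1))\sqrt n$ observations, with $c_*\approx1.054$. For the first $p=o(n)$ harmonics the worst-case cost is $(c_*+o(1))\sqrt{pn}$, and asymptotically no trend of the same dimension costs twice as much.

Bounds for universal kriging such as those of \citet{wtw} are aimed at smooth regression functions, whereas the trends relevant here oscillate at the scale of the design. Our upper bound for arbitrary trends is an application of volume sampling \citep{drvw,gs}. The main new results are the lower bounds, the sharp constants and the form of the optimal designs.

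Section \ref{sec2} introduces the model. Section \ref{sec3} treats a constant trend and Section \ref{sec4} periodic and general trends. Section \ref{sec5} gives numerical illustrations, and Section \ref{sec6} concludes. The proofs are collected in the Appendix.

\section{Complex Ornstein-Uhlenbeck process with an unknown trend}\label{sec2}

Let $Y$ be the stationary solution of $\dd Y=-(\lambda-\ii\omega)Y\dd t+\sigma\dd\mathcal W$, where $\mathcal W$ is a complex Brownian motion and $\lambda>0$, $\omega\in\mathbb R$ are known. We normalize so that $\mathsf E|Y(t)|^2=1$, which makes our IMSPE half of that in \citet{sb}. The observed process is
\[
Z(t)=\sum_{j=0}^{p-1}m_jh_j(t)+Y(t),\qquad t\in[0,1].
\]
The coefficients $m_j\in\mathbb C$ are unknown. The $h_j$ are bounded Borel functions, linearly independent in $L^2[0,1]$, and their span $H$ is the \emph{trend space}. A design $\xi$ consists of points $0=t_1<\dots<t_n=1$. We write $N:=n-1$ and $d_i:=t_{i+1}-t_i$, and denote the equidistant design by $\eq$. With $\widehat Z$ the best linear unbiased predictor, the IMSPE is
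\[
F(\xi):=\int_0^1\mathsf E|Z(t)-\widehat Z(t)|^2\dd t .
\]
Since $Y$ is circularly symmetric, real-linear and complex-linear prediction give the same result.

The process $X(t):=\e^{-\ii\omega t}Y(t)$ is Markov, with covariance $\e^{-\lambda|s-t|}$. Its conditional expectation given its values on $\xi$ is $\I X$, where
\[
\I f(t):=\frac{f(t_i)\sinh\lambda(t_{i+1}-t)+f(t_{i+1})\sinh\lambda(t-t_i)}{\sinh\lambda d_i},\qquad t\in[t_i,t_{i+1}].
\]
The restrictions of $X-\I X$ to different gaps are independent, with covariance
\begin{equation}\label{bridge}
\frac{2\sinh\lambda(s-t_i)\,\sinh\lambda(t_{i+1}-t)}{\sinh\lambda d_i},\qquad t_i\le s\le t\le t_{i+1}.
\end{equation}
Put $f_j(t):=\e^{-\ii\omega t}h_j(t)$. Integrating the universal kriging variance gives
\begin{equation}\label{uk}
F(\xi)=\sum_{i=1}^N\varphi(d_i)+\tr(\bG^{-1}\bB),\qquad \varphi(d):=d\coth\lambda d-\frac1\lambda .
\end{equation}
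Here $\bB$ is the Gram matrix of the functions $f_j-\I f_j$ in $L^2[0,1]$. The information matrix $\bG$ is the Gram matrix of the $f_j$ for the Hermitian form
\begin{equation}\label{form}
|f(0)|^2+\sum_{i=1}^N\frac{|f(t_{i+1})-\e^{-\lambda d_i}f(t_i)|^2}{1-\e^{-2\lambda d_i}} .
\end{equation}
If $\bG$ is singular, then $F(\xi)=\infty$.

For a known trend the trace in \eqref{uk} is absent. As $\varphi$ is convex, the minimum is then $N\varphi(1/N)=\frac{\lambda}{3N}(1+O(N^{-2}))$. We define the \emph{loss} of a design and the \emph{cost} of the trend by
\[
L(\xi):=\frac{F(\xi)-N\varphi(1/N)}{\varphi(1/N)},\qquad L_n^*(H,\omega):=\inf_\xi L(\xi).
\]
A design with loss $L=o(n)$ predicts as well as the known-trend optimum with about $L$ fewer observations. In all asymptotic statements $\lambda$ is fixed, while $\omega$ and $H$ may depend on $n$. After rescaling time, $\omega$ of order $n$ describes a weakly damped oscillation observed a bounded number of times per period.

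\section{Optimal designs for a constant trend}\label{sec3}

In this section $Z=m+Y$, as in \citet{sb}, and we write $L_n^*(\omega)$ for the cost. We start with a short form of the criterion. The expression for $G$ is due to \citet{bszs}.

\begin{prop}\label{closed}
For a constant trend an optimal design exists, and $F(\xi)=\sum_i\varphi(d_i)+B/G$, where
\begin{gather*}
G=1+\sum_{i=1}^Ng(d_i),\qquad B=2-\sum_{i=1}^Ng(d_i)\big(\varphi(d_i)+\kappa\big),\\
g(d):=\frac{\cosh\lambda d-\cos\omega d}{\sinh\lambda d},\qquad \kappa:=\frac{4\lambda}{\lambda^2+\omega^2}.
\end{gather*}
\end{prop}

The solution of the design problem involves the constants
\begin{equation}\label{const}
K_k:=\max_{u<1}\frac{4\sin^2\pi ku}{u^2(1-u)}\quad(k=1,2,\dots),\qquad \beta:=\max_{y>0}\frac{1-\cos y}{y}.
\end{equation}
The maxima are attained at unique points $u_k\in(0,1)$ and $y_0$ (Section \ref{aux}). Numerically, $K_1\approx43.23$, $u_1\approx0.182$, $\beta\approx0.725$ and $y_0\approx2.331$.

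Let $\theta:=|\omega|/N$ be the mean angle of rotation per gap, let $k$ be an integer nearest to $\theta/2\pi$, and put $\psi:=|\theta-2\pi k|$. For $N\ge4$ define
\[
M_n(\theta):=\begin{cases}
\dfrac3{\sin^2(\theta/2)}-1-\dfrac{12}{\theta^2},&0\le\theta\le\pi,\\[3mm]
\displaystyle\min_{\psi\le r\le\pi}\Big\{\frac{N(r^2-\psi^2)}{K_k}+\frac3{\sin^2(r/2)}\Big\}-1-\frac{12}{\theta^2},&\pi<\theta\le N,\\[4mm]
\min\Big\{2,\ 1+\dfrac4{2+\beta\theta/N}\Big\},&\theta>N,
\end{cases}
\]
where $M_n(0)=0$ by continuity.

\begin{thm}\label{value}
For a constant trend and fixed $\lambda>0$,
\[
\lim_{n\to\infty}\ \sup_{\omega\in\mathbb R}\ \frac{|L_n^*(\omega)-M_n(\theta)|}{1+M_n(\theta)}=0 .
\]
\end{thm}

The next theorem describes the optimal designs in terms of the normalized gaps $x_i:=Nd_i$. By Proposition \ref{closed}, the order of the gaps is irrelevant.

\begin{thm}\label{shape}
Consider a constant trend, fixed $\lambda>0$, frequencies $\omega=\omega_n$ and any sequence of optimal designs, as $n\to\infty$.
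\begin{itemize}
\item[(a)] If $\theta$ has a finite limit which is not a positive multiple of $2\pi$, then $\eq$ is the unique optimal design for all large $n$.
\item[(b)] Suppose that $\theta\to2\pi k$ for a fixed $k\ge1$ and $N^{1/4}\psi\to z\in[0,\infty]$. Put $z_k:=(12K_k)^{1/4}$. If $z>z_k$, then $\eq$ is the unique optimal design for all large $n$. If $z<z_k$, then for each fixed $\eta\in(0,u_k)$ the number of gaps with $|x_i-(1-u_k)|<\eta$ is
\[
(1+o(1))\,\frac{z_k^2-z^2}{K_ku_k^2}\sqrt N ,
\]
and the sum of $(x_i-1)^2$ over the other gaps is $o(\sqrt N)$.
\item[(c)] Suppose that $|\omega|/N^2\to\alpha\in(0,\infty)$. If $\alpha<2/\beta$, then $\sum_i(x_i-1)^2\to0$. If $\alpha>2/\beta$, then one gap has length $d_i=(1+o(1))y_0/|\omega|$, and the sum of $(x_i-1)^2$ over the other gaps tends to zero.
\end{itemize}
\end{thm}

The close pair in (c) resembles the twin points found numerically for Gaussian covariances by \citet{cs}. Their twins coalesce and supply a derivative. Ours stay a fraction of a period apart and serve to estimate the mean.

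\begin{ex}
Theorem \ref{value} gives the largest possible improvement on the equidistant design. For $\eq$ we have $B\le2$ and $G\ge1+N\tanh(\lambda/2N)\to1+\lambda/2$. At $\omega=2\pi N$ the second inequality is an equality and $B\to2$. Also $\min_\xi F(\xi)\sim\lambda/(3n)$ uniformly in $\omega$, since $M_n=O(\sqrt n)$. Hence
\[
\sup_\omega\frac{F(\eq)}{\min_\xi F(\xi)}\sim\frac{12\,n}{\lambda(2+\lambda)} .
\]
\end{ex}

\section{Worst-case cost of periodic and general trends}\label{sec4}

Let $H_p$ be the span of $\e^{2\pi\ii jt}$, $0\le j<p$. Thus $H_1$ is the constant trend, and $H_2$ adds the periodic term of \eqref{chandler}.

\begin{thm}\label{harm}
Let $\lambda>0$ be fixed and $1\le p=o(n)$. Then
\[
\sup_{\omega\in\mathbb R}L_n^*(H_p,\omega)\sim L_n^*(H_p,2\pi N)\sim c_*\sqrt{pn},\qquad c_*:=\sqrt{48/K_1}\approx1.054 .
\]
\end{thm}

These trends are close to the worst possible ones.

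\begin{thm}\label{general}
Let $1\le p\le n-2$.
\begin{itemize}
\item[(a)] For all $\lambda>0$, $\omega\in\mathbb R$ and every trend space $H$ of dimension $p$,
\[
L_n^*(H,\omega)\le\frac{3\sqrt{pn}}{(1-\sqrt{p/n})^2}.
\]
If $p=o(n)$, the right-hand side can be replaced by $(2+o(1))\sqrt{pn}$.
\item[(b)] There are $c>0$ and $n_0$, depending only on $\lambda$, such that for every $n\ge n_0$ and every such $p$, some $\omega$ and some trend space $H$ of dimension $p$ satisfy
\[
L_n^*(H,\omega)\ge\frac{c\sqrt{pn}}{(1-\sqrt{p/n})^2}.
\]
\end{itemize}
\end{thm}

In (b) one can take $H=H_p$ when $p/n$ stays away from $1$. For $p$ close to $n$ we use step functions.

\section{Numerical illustrations}\label{sec5}

Table \ref{tab} evaluates Theorem \ref{value} in five frequency ranges. By Theorem \ref{shape}, the equidistant design first ceases to be optimal at $|\omega|=2\pi N-(z_1+o(1))N^{3/4}$, where $z_1\approx4.77$. At $|\omega|=2\pi N$ about $16\sqrt N$ gaps are shortened, so this description of the design is informative only when $N$ is well above $16^2$. The threshold for twin points is $2/\beta\approx2.76$.

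\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$|\omega|$&$o(N)$&$\pi N$&$2\pi N$&$N^{3/2}\ll|\omega|\ll N^2$&$|\omega|\gg N^2$\\\hline
$L_n^*(\omega)$&$0$&$0.784$&$1.054\sqrt n$&$2$&$1$\\\hline
\end{tabular}
\caption{Asymptotic cost of an unknown constant mean, in observations.}\label{tab}
\end{table}

Resonance matters for small samples too. For $n=3$, $\lambda=1$ and $\omega=4\pi$, Proposition \ref{closed} gives $F\approx1.47$ for the design $\{0,1/2,1\}$ and $F\approx0.29$ for $\{0,1/4,1\}$. The optimality of the equidistant three-point design, stated in Example 3.2 of \citet{sb}, therefore does not hold for all parameters.

\section{Conclusions}\label{sec6}

For fixed damping and a constant trend, we have found the asymptotic cost of the unknown mean at every frequency. We have also described the optimal designs at bounded rotation per gap and at frequencies of order $n^2$, apart from the threshold cases. For $p=o(n)$, the worst-case cost of $p$ trend coefficients has order $\sqrt{pn}$, and the complex OU process with a periodic trend attains this order. The sharp constant is $c_*$ for the spaces $H_p$. Over all trend spaces it lies between $c_*$ and $2$, and we have not determined it. All the designs assume that the covariance parameters are known.

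\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{closed}}

For $f(t)=\e^{-\ii\omega t}$ the $i$th summand of \eqref{form} is $g(d_i)$, which gives $G$. Translate a gap to $[0,d]$ and put $u=\I f$. Since $u''=\lambda^2u$, and $u=f$ at both ends,
\[
(\lambda^2+\omega^2)\int_0^du\bar f=\big[u'\bar f-u\bar f'\big]_0^d=2\lambda g(d).
\]
With $s=\sinh\lambda d$ and $c=\cosh\lambda d$, direct integration gives
\[
\int_0^d|u|^2=\frac{sc/\lambda-d+(dc-s/\lambda)\cos\omega d}{s^2}=d-g(d)\varphi(d).
\]
Hence $\int_0^d|f-u|^2=2d-g(d)(\varphi(d)+\kappa)$, and summation gives $B$.

The criterion extends continuously to the closed simplex of gaps, where a zero gap corresponds to a design with fewer points. Adding a new point strictly lowers the IMSPE, so the minimum is attained at positive gaps. \qed

\subsection{Auxiliary results}\label{aux}

\paragraph{The constants.}
The first function in \eqref{const} extends continuously to $u=0$, with value $4\pi^2k^2$ and positive derivative there. It is at most $4\pi^2k^2$ for $u<0$. For $k\ge2$ it is at most $8k^2$ on $[1/k,1/2]$ and at most $16\pi k$ on $[1/2,1)$, and both bounds are below $4\pi^2k^2$. On $(0,1/k)$ it equals
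\[
\frac{4\pi^2k^2}{1-u}\prod_{j\ge1}\Big(1-\frac{k^2u^2}{j^2}\Big)^2 .
\]
This is strictly log-concave, because $(1-ku)/(1-u)$ is log-concave. So the maximizer $u_k$ is unique and lies in $(0,1/k)$. The product also gives $K_1\le4\pi^2\max_{[0,1]}(1-u)(1+u)^2<48$ and, for $k\ge2$, $4\pi^2k^2<K_k\le4\pi^2k^2/(1-1/k)$. Thus $c_*>1$, $K_1=\min_kK_k$ and $K_k\sim4\pi^2k^2$.

The second function in \eqref{const} is strictly log-concave on $(0,2\pi)$, equals $2/\pi$ at $\pi$, and is at most $1/\pi$ beyond $2\pi$. So $y_0$ is unique.

\paragraph{Rescaling.}
Put $a:=\lambda/N$ and $\chi(y):=y\coth y-1$, so that $\varphi(1/N)=\chi(a)/\lambda\sim a/(3N)$. For a design let
\[
S:=\sum_i(x_i-1)^2,\qquad Q_\theta:=\sum_iq_\theta(x_i),\qquad \bar y:=\frac1N\sum_i(1-\cos\theta x_i),
\]
where $q_\theta(x):=(1-\cos\theta x)/x\le\min(\beta\theta,\theta^2x/2)$. For a function $h$ write $\Delta h(x):=h(x)-h(1)-h'(1)(x-1)$. As $\sum x_i=N$, we have $\sum h(x_i)=Nh(1)+\sum\Delta h(x_i)$.

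With $\tp(x):=\chi(ax)/\chi(a)$, formula \eqref{uk} becomes, for any trend,
\begin{equation}\label{split}
L(\xi)=\sum_i\Delta\tp(x_i)+V,\qquad V:=\frac{\tr(\bG^{-1}\bB)}{\varphi(1/N)}\ge0 .
\end{equation}
The function $\chi''=2\chi/\sinh^2$ is continuous and positive on $[0,\lambda]$, with $\chi''(0)=2/3$. By Taylor's formula,
\begin{equation}\label{SL}
S\le C_\lambda L(\xi).
\end{equation}

For a constant trend, Proposition \ref{closed} gives $V=\tB/\tG$, where
\begin{gather*}
\tG:=aG=a+\sum_i\tg(x_i),\qquad \tB:=\frac{2Na^2}{\chi(a)}-\sum_i\tg(x_i)\big(\tp(x_i)+\tk\big),\\
\tg(x):=ag(x/N)=q_\theta(x)\frac{ax}{\sinh ax}+a\tanh\frac{ax}2,\qquad
\tk:=\frac{4a^2}{\chi(a)(a^2+\theta^2)}\sim\frac{12}{a^2+\theta^2}.
\end{gather*}
In particular $\tB\le(6+o(1))N$.

If $S=o(N)$, then $\max_iax_i\to0$. Hence, uniformly in $i$ and $\theta$,
\begin{equation}\label{exp1}
\Delta\tp(x_i)=(1+o(1))(x_i-1)^2,\qquad \tG-a=(1+o(1))Q_\theta+O(1/N),
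\end{equation}
where the $O(1/N)$ term is non-negative. Also $\tp(x_i)\sim x_i^2$ and $\sum|x_i-1|\le\sqrt{NS}=o(N)$. So if, in addition, $\theta$ is bounded away from zero,
\begin{equation}\label{exp2}
\frac{\tB}N=6-\bar y-\frac{12Q_\theta}{N\theta^2}+o(1).
\end{equation}

\paragraph{Near a resonance.}
Since $q_\theta(x)=\int_0^\theta\sin(tx)\dd t$, we have $|q_\theta''-q_{\theta'}''|\le|\theta^3-\theta'^3|/3$. Moreover, $q_{2\pi k}$ and its derivative vanish at $1$. So if $\theta\to2\pi k$ with $k\ge1$ fixed, then uniformly in $x\ge0$,
\begin{equation}\label{dq}
\Delta q_\theta(x)=q_{2\pi k}(x)+o(1)(x-1)^2,\qquad q_{2\pi k}(x)\le\tfrac12K_k(x-1)^2 ,
\end{equation}
the inequality being the definition of $K_k$. Consequently,
\begin{equation}\label{Qres}
\begin{gathered}
Q_\theta=N(1-\cos\theta)+\big(\tfrac12K_k+o(1)\big)S-T,\\
T:=\sum_i\big(\tfrac12K_k(x_i-1)^2-q_{2\pi k}(x_i)\big)\ge0 .
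\end{gathered}
\end{equation}

\paragraph{Two families of designs.}
A design of \emph{type I} has $\nu=o(N)$ normalized gaps equal to $1-u_k$, and its other gaps are equal to each other. Then $S=(1+o(1))\nu u_k^2$ and $T=o(S)$.

A design of \emph{type II} is defined for $\theta>2\pi$ and $r\in[\psi,\pi]$. Write $N(\theta-2\pi k)\in[-Nr,Nr]$ as a sum of $N$ numbers $w_i\in[-r,r]$, all but at most one of which equal $\pm r$. Put $x_i=(2\pi k+w_i)/\theta$. Then $|x_i-1|\le2\pi/\theta$ and $S\le N(r^2-\psi^2)/\theta^2$. If $\theta\to\infty$ and $r>0$, then \eqref{split}--\eqref{exp2} give, for a constant trend,
\begin{equation}\label{typeII}
L(\xi)\le(1+o(1))\Lambda(r),\qquad \Lambda(r):=\frac{N(r^2-\psi^2)}{\theta^2}+\frac6{1-\cos r}-1 .
\end{equation}

\paragraph{Comparison with the equidistant design.}
Consider a constant trend, and let the subscript $0$ refer to $\eq$. We have
\[
V-V_0=\big[\tB-\tB_0-V(\tG-\tG_0)\big]\big/\tG_0 .
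\]
Since $\tp(1)=1$, we also have $\Delta(\tg\tp)=\Delta\tg+R$, where
\[
R(x):=\tg(x)\Delta\tp(x)+\tp'(1)(x-1)\big(\tg(x)-\tg(1)\big)
\]
and $\tp'(1)\to2$. Therefore
\begin{equation}\label{compare}
L(\xi)-L(\eq)=\sum_i\Delta\tp(x_i)-\frac1{\tG_0}\sum_i\big[R(x_i)+(1+\tk+V)\Delta\tg(x_i)\big].
\end{equation}
Note that $L(\xi)\le L(\eq)$ implies $0\le V\le V_0=L(\eq)$.

\subsection{Proof of Theorem \ref{value}}

It suffices to show that every sequence $(n,\omega_n)$ with $n\to\infty$ has a subsequence along which $L_n^*=(1+o(1))M_n+o(1)$. We may therefore assume one of the following four cases. We write $Q=Q_\theta$.

\paragraph{Case 1: $\theta\to\theta_0<\infty$, not a positive multiple of $2\pi$.}
The function
\[
\Gamma(x):=\frac{2\tg(x)}{a^2+\theta^2}=x\,\Big|\frac{\sinh\zeta}{\zeta}\Big|^2\frac{ax}{\sinh ax},\qquad\zeta=\frac{(a+\ii\theta)x}2,
\]
is real analytic in $(a,\theta,x)$, even in $a$ and in $\theta$, and equals $x$ at $a=\theta=0$. Hence $\Gamma''=O(a^2+\theta^2)$ for bounded $x$.

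If $\theta_0>0$, then $\Gamma(1)\to2(1-\cos\theta_0)/\theta_0^2>0$. If $\theta_0=0$, then $\Gamma(1)=1-(1+o(1))(a^2+\theta^2)/12$. In both cases
\begin{equation}\label{eqval}
\frac{\tB_0}{\tG_0-a}=\tk\Big(\frac1{\Gamma(1)}-1\Big)-1\ \longrightarrow\ \frac3{\sin^2(\theta_0/2)}-1-\frac{12}{\theta_0^2},
\end{equation}
where the limit means $0$ for $\theta_0=0$. The loss $L(\eq)=\tB_0/\tG_0$ has the same limit, as $\tG_0\to\infty$ when $\theta_0>0$. So does $M_n(\theta)$, because for $\theta>\pi$ the minimizer in its definition satisfies $r-\psi\to0$.

Now suppose $L(\xi)\le L(\eq)$. Then $V$ and $S$ are bounded, and hence so are the $x_i$. Each bracket in \eqref{compare} is $O\big((a^2+\theta^2)(x_i-1)^2\big)$, while $\tG_0\ge N(a^2+\theta^2)\Gamma(1)/2$. Thus $0\ge L(\xi)-L(\eq)=(1+o(1))S$, which forces $\xi=\eq$ for large $n$.

\paragraph{Case 2: $\theta\to2\pi k$ with $k\ge1$.}
Write $K=K_k$ and
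\[
M':=\min_{r\ge\psi}\Big\{\frac{N(r^2-\psi^2)}K+\frac{12}{r^2}\Big\}.
\]
The minimum is attained at $r_*^2=\max(\psi^2,\sqrt{12K/N})\to0$. Thus $M'\to\infty$, $M'=O(\sqrt N)$ and $M_n=M'+O(1)$.

The numbers $\theta x_i-2\pi k$ have mean square $\psi^2+\theta^2S/N$. So $S=O(\sqrt N)$ implies $\bar y\to0$, and also $Q=o(N)$ by \eqref{Qres}. For such designs,
\begin{equation}\label{Lres}
L(\xi)=(1+o(1))\Big(S+\frac{6N}{Q+O(1/N)}\Big).
\end{equation}
The type I design with $\nu=\lfloor N(r_*^2-\psi^2)/(Ku_k^2)\rfloor$ has $Q\sim Nr_*^2/2$, and hence loss $(1+o(1))M'$.

By \eqref{SL} and \eqref{Lres}, an optimal design therefore has $S=O(\sqrt N)$ and $1/Q=O(N^{-1/2})$. So the term $O(1/N)$ can be dropped. Put $r^2=\psi^2+KS/N$. Then \eqref{Qres} gives $Q\le(1+o(1))Nr^2/2$, and \eqref{Lres} gives $L_n^*\ge(1+o(1))M'$.

\paragraph{Case 3: $\theta\to\infty$ and $\theta=o(N)$.}
Here $K_k\sim\theta^2$, so $M_n\sim\min_{[\psi,\pi]}\Lambda$, and \eqref{typeII} is the required upper bound. The choice $r=\max\{\psi,\min(\pi,\theta^{1/2}N^{-1/4})\}$ shows that $\min\Lambda=O(1+\sqrt N/\theta)$. Hence an optimal design satisfies $\theta S=O(\theta+\sqrt N)=o(N)$.

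For this design put $r:=\min\{\pi,(\psi^2+\theta^2S/N)^{1/2}\}$. The function $y\mapsto1-\cos\min(\pi,\sqrt y)$ is concave on $[0,\infty)$ and dominates $1-\cos\sqrt y$. Jensen's inequality, applied to the numbers $(\theta x_i-2\pi k)^2$, gives $\bar y\le1-\cos r$.

For fixed $\eta\in(0,1)$, at most $S/\eta^2$ gaps have $x_i<1-\eta$. Therefore
\[
Q\le\frac{N(1-\cos r)}{1-\eta}+\frac{\beta\theta S}{\eta^2}.
\]
The last term is $o(Nr^2)$. Indeed, $\theta^2S\le Nr^2$ if $r<\pi$, and $\theta S=o(N)$ if $r=\pi$. As $\eta$ is arbitrary, $Q\le(1+o(1))N(1-\cos r)$.

By \eqref{exp2}, $\tB/N\ge6-(1-\cos r)-o(1)$. Since $V=O(\sqrt N)$, it follows that $\tG\to\infty$, so $\tG\sim Q$. Finally $S\ge N(r^2-\psi^2)/\theta^2$, and we obtain $L_n^*\ge(1+o(1))\Lambda(r)$.

\paragraph{Case 4: $\theta/N\to\alpha\in(0,\infty]$.}
Since $\beta<2$, both of the relevant branches of $M_n$ tend to $\min\{2,1+4/(2+\beta\alpha)\}$.

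The type II design with $r=\pi$ has loss at most $2+o(1)$. Alternatively, take $x_1=y_0/\theta$ and divide the rest of the interval into $N-1$ gaps by the type II construction with $r=\pi$. These gaps have $x_i=1+O(1/N)$. So $S\to1$, $\bar y\to2$ and $Q\ge\beta\theta+(2-o(1))N$, and the loss is at most $1+4/(2+\beta\alpha)+o(1)$.

An optimal design thus has $S\le2+o(1)$. Passing to a subsequence, let it have exactly $j\in\{0,1,2\}$ gaps with $x_i<N^{-1/2}$. For fixed $\eta$, boundedly many other gaps have $x_i<1-\eta$, and each contributes at most $2\sqrt N$ to $Q$. Hence
\begin{equation}\label{Qtwin}
Q\le(2+o(1))N+\sum_{x_i<N^{-1/2}}q_\theta(x_i)\le(2+o(1))N+j\beta\theta .
\end{equation}
As $\tB\ge(4-o(1))N$, we get, with the convention $0\cdot\infty=0$,
\begin{equation}\label{Ltwin}
L_n^*\ge S+\frac4{2+j\beta\alpha}-o(1),\qquad S\ge j-o(1).
\end{equation}
This is the required lower bound. \qed

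\subsection{Proof of Theorem \ref{shape}}

Part (a) was proved in Case 1.

For (b), write $K=K_k$ and first let $z>z_k$. Then $\tG_0\sim N\psi^2/2\to\infty$, and $V_0\sim12/\psi^2$ is $O(\sqrt N)$ and tends to infinity. A design with $L(\xi)\le L(\eq)$ therefore has $S=O(\sqrt N)$ and $1+\tk+V\le(1+o(1))12/\psi^2$. The difference
\[
\tg(x)-q_\theta(x)=a\tanh\frac{ax}2+a(1-\cos\theta x)\Big(\frac1{\sinh ax}-\frac1{ax}\Big)
\]
and its first two derivatives are $O(a)$ on $[0,N]$. So $\tg$ and $\tg'$ are bounded, and $R(x_i)=O((x_i-1)^2)$. By \eqref{dq}, $\Delta\tg(x)\le(K/2+o(1))(x-1)^2$. Now \eqref{compare} gives
\[
0\ge L(\xi)-L(\eq)\ge\Big(1-\frac{12K}{z^4}-o(1)\Big)S ,
\]
so $S=0$ for large $n$.

Next let $z<z_k$. Case 2 gives $L_n^*=(2z_k^2-z^2)\sqrt N/K+o(\sqrt N)$. On the other hand, eliminating $S$ between \eqref{Qres} and \eqref{Lres} gives
\[
L_n^*=\Big(\frac{2Q}K+\frac{6N}Q\Big)-\frac{z^2\sqrt N}K+\frac{2T}K+o(\sqrt N).
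\]
The bracket is at least $2z_k^2\sqrt N/K$, with equality only at $Q=z_k^2\sqrt N/2$. Hence $T=o(\sqrt N)$, $Q\sim z_k^2\sqrt N/2$ and $S\sim(z_k^2-z^2)\sqrt N/K$.

The function $q_{2\pi k}(x)/(x-1)^2$ is continuous on $[0,\infty)$, vanishes at infinity, and attains its maximum $K/2$ only at $1-u_k$. So for every $\eta'>0$, the gaps with $|x_i-(1-u_k)|\ge\eta'$ contribute $O(T)=o(\sqrt N)$ to $S$. Among them, those with $|x_i-(1-u_k)|<\eta$ number $o(\sqrt N)$, since each contributes at least $(u_k-\eta)^2$. Letting $\eta'\to0$ shows that the count in (b) is $(1+o(1))S/u_k^2$.

For (c), compare \eqref{Ltwin} with the limit of $L_n^*$. If $\alpha<2/\beta$, we must have $j=0$ and $S\to0$. If $\alpha>2/\beta$, we must have $j=1$, $S\to1$ and asymptotic equality in \eqref{Qtwin}. The short gap then satisfies $q_\theta(x_i)/\theta\to\beta$, so $|\omega|d_i=\theta x_i\to y_0$. \qed

\subsection{Proof of Theorem \ref{harm}}

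Now $f_j(t)=\e^{\ii(2\pi j-\omega)t}$. The diagonal entries of $\bG$ and $\bB$ are given by Proposition \ref{closed} at the frequencies $\omega-2\pi j$. Put $\theta_j:=|\omega-2\pi j|/N$, and let $\tG_{(j)}$ and $\tB_{(j)}$ be the corresponding rescaled quantities. Note that $|\theta_j-\theta|\le2\pi p/N\to0$.

\paragraph{Upper bound.}
The function $\chi(y)/y^2=\sum_{j\ge1}2/(y^2+\pi^2j^2)$ decreases on $(0,\infty)$, so
\begin{equation}\label{mono}
N'\varphi(1/N')\le\frac N{N'}\,N\varphi(1/N),\qquad 1\le N'\le N.
\end{equation}
By \eqref{mono}, a design with $N'=p\lfloor N/p\rfloor$ gaps and loss $L'$ can be completed to one with $N$ gaps and loss at most $(1+o(1))L'+O(p)$. As $p=o(\sqrt{pN})$, we may assume that $\ell:=N/p$ is an integer. Note that $\ell\to\infty$.

We use designs made of $p$ copies of one block of $\ell$ gaps. Translation by $1/p$ multiplies $f_j$ and $\I f_j$ by $\e^{\ii(2\pi j-\omega)/p}$. Summing over the blocks shows that $\bB$ is diagonal. The same holds for $\bG$ after the non-negative term $|f(0)|^2$ is removed from \eqref{form}. Hence, if $S=o(N)$,
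\begin{equation}\label{periodic}
L(\xi)\le(1+o(1))S+\sum_j\frac{\tB_{(j)}}{\tG_{(j)}-a}\le(1+o(1))\Big(S+\sum_j\frac{6N}{Q_{\theta_j}}\Big).
\end{equation}
Along a subsequence, one of three cases occurs.

If $\theta$ has a finite limit which is not a positive multiple of $2\pi$, then $L(\eq)=O(p)$, by \eqref{eqval} and the first inequality in \eqref{periodic}.

If $\theta\to2\pi k$ with $k\ge1$, take a type I block with $\lfloor\sqrt{12\ell/K_k}/u_k^2\rfloor$ short gaps. Then $S\sim\sqrt{12pN/K_k}$, and \eqref{Qres} gives $Q_{\theta_j}\ge(K_k/2+o(1))S$ uniformly in $j$. So
\[
L(\xi)\le(1+o(1))\sqrt{48pN/K_k}\le(c_*+o(1))\sqrt{pN}.
\]

If $\theta\to\infty$, put $r_0=\min(\pi,\theta^{1/2}\ell^{-1/4})$ and take a type II block with $r=\max(\psi,r_0)$. Then $S\le Nr_0^2/\theta^2\le p\sqrt\ell/\theta$. Also $|\theta_jx_i-\theta x_i|=O(1/\ell)=o(r_0)$. So for all but $p$ gaps, $\theta_jx_i$ is at distance at least $r_0/2$ from $2\pi\mathbb Z$. This gives $N/Q_{\theta_j}=O(r_0^{-2})$, and $L(\xi)=O(p+p\sqrt\ell/\theta)=o(\sqrt{pN})$.

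\paragraph{Lower bound.}
Let $\omega=2\pi N$, so that $\theta_j=2\pi(1-j/N)$. Take designs with $L(\xi)\le L_n^*(H_p,\omega)+1$. By the upper bound and \eqref{SL}, $S=O(\sqrt{pN})=o(N)$. Since $N(1-\cos\theta_j)\le2\pi^2p^2/N=o(\sqrt{pN})$, formulas \eqref{exp1} and \eqref{Qres} give
\begin{equation}\label{trG}
a\tr\bG\le p\Big(\tfrac12K_1S+o\big(\sqrt{pN}\big)\Big).
\end{equation}
We claim that
\begin{equation}\label{trB}
\tr\bB^{1/2}\ge(\sqrt2-o(1))\,p .
\end{equation}
The Cauchy-Schwarz inequality gives $\tr(\bG^{-1}\bB)\ge(\tr\bB^{1/2})^2/\tr\bG$. Together with \eqref{split}, \eqref{trG} and \eqref{trB}, this yields
\[
L(\xi)\ge(1+o(1))\Big(S+\frac{12pN}{K_1S+o(\sqrt{pN})}\Big)\ge(c_*-o(1))\sqrt{pN}.
\]

It remains to prove \eqref{trB}. Choose $\eta\to0$ with $S/(N\eta^2)\to0$, and call a gap \emph{good} if $|x_i-1|\le\eta$. The other gaps have total length at most $2S/(N\eta^2)=o(1)$.

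On a good gap $f_j(t_{i+1})=f_j(t_i)+o(1)$, and the two weights in $\I$ are non-negative with sum $1-o(1)$. Hence, uniformly in $j$ and over good gaps,
\[
\I f_j(t)=f_j(t_i)+o(1)=\e^{2\pi\ii jt}\e^{-2\pi\ii Nt_i}+o(1).
\]
Define $v(t):=\e^{-2\pi\ii Nt}-\e^{-2\pi\ii Nt_i}$ for $t\in[t_i,t_{i+1})$. As $|\I f_j|\le1$ everywhere,
\[
f_j-\I f_j=\e^{2\pi\ii jt}v+\epsilon_j,\qquad\max_j\|\epsilon_j\|_2\to0 .
\]
Now $\tr\bB^{1/2}$ is the nuclear norm of the map $\mathbb C^p\to L^2[0,1]$ sending the $j$th unit vector to $f_j-\I f_j$. The errors change this norm by at most $\sum\|\epsilon_j\|_2=o(p)$. So $\tr\bB^{1/2}\ge\tr\mathbf T^{1/2}-o(p)$, where $\mathbf T$ is the Gram matrix of the functions $\e^{2\pi\ii jt}v$.

The matrix $\mathbf T$ is Toeplitz, with symbol $|v|^2=2-w$, where $w(t)=2\cos2\pi N(t-t_i)$ on the $i$th gap. Let $w_0(t)=2\cos(2\pi(t-t_i)/d_i)$ on good gaps and $w_0=0$ elsewhere. Then $\|w-w_0\|_2\to0$. The primitive $\int_0^tw_0$ vanishes at every design point and is bounded by $1/N$ in absolute value. Integration by parts and Bessel's inequality give, for the Fourier coefficients,
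\[
\Big(\sum_{|j|<p}|\widehat w(j)|^2\Big)^{1/2}\le\|w-w_0\|_2+\frac{2\pi p}N\to0 .
\]
The eigenvalues $\mu_j$ of $\mathbf T$ therefore satisfy $\sum(\mu_j-2)^2\le p\sum_{|j|<p}|\widehat w(j)|^2=o(p)$. Hence $\sum|\sqrt{\mu_j}-\sqrt2|\le\sum|\mu_j-2|=o(p)$, which proves \eqref{trB}. \qed

\subsection{Proof of Theorem \ref{general}}

\paragraph{Part (a).}
We add points to an equidistant design by volume sampling. The expectation formula below is that of \citet{drvw}, in a continuous form as in \citet{bbc}. Inequality \eqref{gs} is due to \citet{gs}.

Fix an integer $\ell$ with $p<\ell<n$. Let $\I$ refer to the equidistant design with $n-\ell$ gaps, and put $\Phi:=(n-\ell)\varphi(1/(n-\ell))$, $X^\circ:=X-\I X$ and $f_j^\circ:=f_j-\I f_j$. For $\tau>0$ consider the kernel
\[
\mathcal K_\tau(s,t):=\mathsf EX^\circ(s)\overline{X^\circ(t)}+\tau\sum_jf_j^\circ(s)\overline{f_j^\circ(t)} .
\]
Let $\mu_1\ge\mu_2\ge\dots$ be its eigenvalues on $L^2[0,1]$, and let $e_l$ be their elementary symmetric functions. The first summand has trace $\Phi$ and the second has rank at most $p$, so $\sum_{j>p}\mu_j\le\Phi$. Every set of $\ell$ indices contains at least $\ell-p$ indices larger than $p$. Therefore
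\begin{equation}\label{gs}
(\ell-p)e_\ell\le e_{\ell-1}\sum_{j>p}\mu_j\le e_{\ell-1}\Phi .
\end{equation}

For a tuple $\mathbf s$ of points let $D_\tau(\mathbf s):=\det(\mathcal K_\tau(s_l,s_{l'}))$. For $\mathbf s\in[0,1]^{\ell-1}$ let
\[
E_\tau(\mathbf s):=\int_0^1\min_{b\in\mathbb C^{\ell-1}}\Big\{\mathsf E\Big|X^\circ(t)-\sum_lb_lX^\circ(s_l)\Big|^2+\tau\sum_j\Big|f_j^\circ(t)-\sum_lb_lf_j^\circ(s_l)\Big|^2\Big\}\dd t .
\]
We discard the null set where two of the $s_l$ coincide or one lies on the equidistant grid. The covariance matrix of the $X^\circ(s_l)$ is then positive definite.

The Schur complement formula gives $D_\tau(\mathbf s)E_\tau(\mathbf s)=\int_0^1D_\tau(\mathbf s,t)\dd t$. The Cauchy-Binet formula gives $\int_{[0,1]^l}D_\tau=l!\,e_l$. So the mean of $E_\tau$ under the probability density proportional to $D_\tau$ is $\ell e_\ell/e_{\ell-1}\le\ell\Phi/(\ell-p)$.

Let $\tau\to\infty$. Since $D_\tau$ is a polynomial in $\tau$ with bounded non-negative coefficients, these densities converge pointwise to a probability density. Also $E_\tau$ increases to $E_\infty$, in which the penalty is replaced by the constraints $f_j^\circ(t)=\sum_lb_lf_j^\circ(s_l)$ for all $j$. By Fatou's lemma, some $\mathbf s$ has $E_\infty(\mathbf s)\le\ell\Phi/(\ell-p)$.

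Add these $\ell-1$ points to the grid, which gives an $n$-point design $\xi$. Put $U(t)=\e^{-\ii\omega t}Z(t)$. Under the constraints, $\I U(t)+\sum_lb_l(U-\I U)(s_l)$ is a linear unbiased predictor of $U(t)$, with error $X^\circ(t)-\sum_lb_lX^\circ(s_l)$. Thus $F(\xi)\le E_\infty(\mathbf s)$, and \eqref{mono} yields
\begin{equation}\label{ratio}
1+\frac{L_n^*(H,\omega)}N\le\frac\ell{\ell-p}\Big(1+\frac{\ell-1}{n-\ell}\Big).
\end{equation}

Put $\rho=\sqrt{p/n}$ and $\ell=\lceil\rho n\rceil$. This is admissible, since $p<\rho n<n-1$. We have $\ell/(\ell-p)\le1/(1-\rho)$, $\ell-1\le\rho n$ and $n-\ell=\lfloor(1-\rho)n\rfloor\ge(1-\rho)n/2$. So the right-hand side of \eqref{ratio} is at most
\[
\frac{1+\rho}{(1-\rho)^2}\le1+\frac{3\rho}{(1-\rho)^2}.
\]
If $\rho\to0$, then $n-\ell\sim n$, and it is at most $1+(2+o(1))\rho$. This proves (a).

\paragraph{Part (b).}
Here $c$ denotes positive constants depending only on $\lambda$. Since $c_*>1$, Theorem \ref{harm} provides $\varepsilon>0$ such that $L_n^*(H_p,2\pi N)\ge\sqrt{pn}$ whenever $1\le p\le\varepsilon n$. Enlarging the trend space cannot decrease the IMSPE. Hence $L_n^*(H_p,2\pi N)\ge c\sqrt{pn}$ for all $n\ge1/\varepsilon$ and $p\le n-2$. This proves (b) when $s:=n-p$ is at least a fixed fraction of $n$.

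For the remaining range we construct $H$, with $\omega=0$, such that every design satisfies
\begin{equation}\label{steps}
F(\xi)\ge cp/s^2 .
\end{equation}
As $\varphi(1/N)\le\lambda/(3N^2)$, this gives $L_n^*\ge cpN^2/s^2-N$, which is at least $cn^3/s^2$ when $s/n$ is small enough. Since $1-\sqrt{p/n}\ge s/(2n)$, part (b) follows. The construction adapts the block and simplex examples for subset selection in \citet{dv} and \citet{dw}.

Divide $[0,1]$ into $J=3s$ equal cells. Write $p=\sum_{b=1}^Jp_b$ with $p_b\in\{\lfloor p/J\rfloor,\lceil p/J\rceil\}$. Split the middle third of cell $b$ into $p_b+1$ equal pieces. Let $H$ consist of the functions which vanish outside the middle thirds, are constant on each piece, and whose values on the pieces of each cell sum to zero. Then $\dim H=p$.

If $F(\xi)<\infty$, no non-zero element of $H$ vanishes on $\xi$, so $\xi$ misses at most one piece in each cell. As $n=p+s$, we can select $2s$ cells whose middle thirds contain exactly $p_b$ design points. These points lie in distinct pieces, and one piece $A_b$ is missed.

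For each selected cell take $\tau_b\in A_b$. Let $\bar X_b$ be the average of $X$ over $\tau_b$ and the $p_b$ design points in the middle third. Minus the sum of those $p_b$ observations is an unbiased predictor of $Z(\tau_b)$, with error $(p_b+1)\bar X_b$. Any other linear unbiased predictor differs from it by an element of $\mathcal C$, the $s$-dimensional space of linear combinations of the observations with mean zero for every trend. So the prediction variance at $\tau_b$ is $(p_b+1)^2\operatorname{dist}^2(\bar X_b,\mathcal C)$, the distance being in mean square.

Condition on $X$ at the endpoints of all cells. By \eqref{bridge}, the covariance matrix of the $2s$ variables $\bar X_b$ is at least $\sigma_0^2$ times the identity, where
\[
\sigma_0^2=\frac{2\sinh^2(\lambda/3J)}{\sinh(\lambda/J)}\ge\frac cs .
\]
The Gram matrix of their projections onto $\mathcal C$ has rank at most $s$, so its kernel has dimension at least $s$. On this kernel the covariance form of the residuals agrees with that of the $\bar X_b$. Taking the trace gives $\sum_b\operatorname{dist}^2(\bar X_b,\mathcal C)\ge s\sigma_0^2$.

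Finally, average over $\tau_b\in A_b$. Since $|A_b|=1/(3J(p_b+1))$ and $p_b+1\ge p/J$, we get $F(\xi)\ge ps\sigma_0^2/(3J^2)$, which is \eqref{steps}. \qed

\begin{thebibliography}{99}

\bibitem[Arat\'o {\em et al.}(1962)]{aks}
Arat\'o, M., Kolmogorov, A. N. and Sinai, Ya. G. (1962) Evaluation of the parameters of a complex stationary Gauss-Markov process. {\em Dokl. Akad. Nauk SSSR} {\bf 146}, 747--750.

\bibitem[Baldi Antognini and Zagoraiou(2010)]{baz}
Baldi Antognini, A. and Zagoraiou, M. (2010) Exact optimal designs for computer experiments via Kriging metamodelling. {\em J. Statist. Plann. Inference} {\bf 140}, 2607--2617.

\bibitem[Baran {\em et al.}(2018)]{bszs}
Baran, S., Sz\'ak-Kocsis, Cs. and Stehl\'\i k, M. (2018) D-optimal designs for complex Ornstein-Uhlenbeck processes. {\em J. Statist. Plann. Inference} {\bf 197}, 93--106.

\bibitem[Belhadji {\em et al.}(2020)]{bbc}
Belhadji, A., Bardenet, R. and Chainais, P. (2020) Kernel interpolation with continuous volume sampling. {\em Proc. 37th International Conference on Machine Learning}.

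\bibitem[Crary and Stormann(2015)]{cs}
Crary, S. and Stormann, J. (2015) Four-point, 2D, free-ranging, IMSPE-optimal, twin-point designs. arXiv:1510.01685.

\bibitem[Dasgupta {\em et al.}(2020)]{dmk}
Dasgupta, S., Mukhopadhyay, S. and Keith, J. (2020) Optimal designs for some bivariate cokriging models. arXiv:2004.13967.

\bibitem[Derezi\'nski and Warmuth(2018)]{dw}
Derezi\'nski, M. and Warmuth, M. K. (2018) Reverse iterative volume sampling for linear regression. arXiv:1806.01969.

\bibitem[Deshpande {\em et al.}(2006)]{drvw}
Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006) Matrix approximation and projective clustering via volume sampling. {\em Theory Comput.} {\bf 2}, 225--247.

\bibitem[Deshpande and Vempala(2006)]{dv}
Deshpande, A. and Vempala, S. (2006) Adaptive sampling and fast low-rank matrix approximation. {\em Proc. APPROX-RANDOM}, 292--303.

\bibitem[Dette and Solinus(2026)]{ds}
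Dette, H. and Solinus, R. (2026) Optimal sampling designs for spatio-temporal prediction. arXiv:2612.18430.

\bibitem[Guruswami and Sinop(2012)]{gs}
Guruswami, V. and Sinop, A. K. (2012) Optimal column-based low-rank matrix reconstruction. {\em Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms}. arXiv:1104.1732.

\bibitem[Sikolya and Baran(2018)]{sb}
Sikolya, K. and Baran, S. (2018) On the optimal designs for the prediction of complex Ornstein-Uhlenbeck processes. arXiv:1808.03444.

\bibitem[Wang {\em et al.}(2017)]{wtw}
Wang, W., Tuo, R. and Wu, C. F. J. (2017) On prediction properties of kriging: uniform error bounds and robustness. arXiv:1710.06959.

\end{thebibliography}
\end{document}
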